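# A Maximality Proof of the Integration Theorem for the Lower Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachir, Daniilidis and Penot proved that a multivalued operator $T$ on a Banach space satisfies their cyclic condition $(R(x_0))$ at a point $x_0$ of its domain if and only if there is a lower semicontinuous quasiconvex function $h$, possibly taking the value $+\infty$, with $T\subseteq\partial^<h$ and $T(x_0)\subseteq\partial h(x_0)$. We give a shorter proof of the existence of $h$. The cyclic condition is read as an upper bound on functions, and $h$ is the greatest lower semicontinuous quasiconvex function obeying that bound. Both inclusions follow from its maximality.

**Mathematics Subject Classifications (2020):** Primary: 47H05; Secondary: 26B25, 52A01.

**Key words:** lower subdifferential, quasiconvex function, integration, upper envelope.

## 1. Introduction

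To integrate a multivalued operator $T\colon X\to 2^{X^*}$ is to produce a function whose subdifferential contains $T$. The model result concerns the Fenchel–Moreau subdifferential

$$\partial f(x)=\{x^*\in X^*: f(y)\geqslant f(x)+x^*(y-x)\ \text{ for all } y\in X\}. \tag{1}$$

Rockafellar [9] showed that $T\subseteq\partial f$ for some proper lower semicontinuous convex function $f$ exactly when $T$ is cyclically monotone. He defined $f(x)$ as a supremum of sums along finite chains leading from a base point to $x$.

Quasiconvex analogues have been sought in two directions. One prescribes only normal vectors to the sublevel sets. De Pascale and Pegon [5] recently proved that, in separable Banach spaces, the operators integrable in this sense are the cyclically quasimonotone ones. The other direction, which concerns us here, also takes the size of these vectors into account. It uses Plastria's lower subdifferential [8]:

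$$\partial^<f(x)=\{x^*\in X^*: f(x)-f(y)\leqslant x^*(x-y)\ \text{ whenever } f(y)<f(x)\}. \tag{2}$$

Write $a^+=\max\{a,0\}$. A positive number is at most $a$ if and only if it is at most $a^+$. Hence, when $f(x)$ is finite,

$$x^*\in\partial^<f(x)\iff f(y)\geqslant f(x)-[x^*(x-y)]^+\ \text{ for all } y\in X. \tag{3}$$

The main theorem of Bachir, Daniilidis and Penot [2, Theorem 6.4] states that a cyclic condition $(R(x_0))$, at a point $x_0$ with $T(x_0)\neq\emptyset$, holds if and only if some lower semicontinuous quasiconvex function $h$ satisfies $T\subseteq\partial^<h$ and $T(x_0)\subseteq\partial h(x_0)$. Their proof adapts Rockafellar's formula, and so does the general scheme that they attribute to a referee at the end of [2]. We know of no other published proof. The one given here uses no formula for $h$: it takes the greatest element of a class of functions read directly from the hypothesis.

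The ingredients have precedents. Taking the upper envelope of a class and then exploiting maximality is Perron's method [7]. The truncated affine minorants in (3) are a standard tool for lower subdifferentials [2, 6]. Bartz and Reich [4, Theorem 3.2] obtain greatest antiderivatives in abstract convexity as upper envelopes. Their class consists of antiderivatives, so one of these must be known beforehand, whereas ours always contains the zero function. Chains that end at prescribed points, rather than start there, are used for $c$-potentials in [3, Lemma 3.1]. The passage from a system of inequalities to a potential by means of an envelope appears in [1, 4].

Section 2 contains the proof, which relies on none of these results. In Section 3 we compare it with the original argument and deduce the other integration theorem of [2].

In what follows $X$ is a real Banach space with dual $X^*$, and $\operatorname{dom}(T)=\{x: T(x)\neq\emptyset\}$. Functions take values in $\mathbb R\cup\{+\infty\}$, and both subdifferentials are empty where the function is infinite. We write l.s.c. for lower semicontinuous. A function is l.s.c. and quasiconvex exactly when all its sublevel sets $\{f\leqslant\lambda\}$, $\lambda\in\mathbb R$, are closed and convex.

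## 2. Integration by Means of a Greatest Admissible Function

Throughout this section we fix an operator $T\colon X\to2^{X^*}$ and a point $x_0\in\operatorname{dom}(T)$. A *chain starting at* $x_1$ is a finite sequence $\gamma=((x_1,x_1^*),\dots,(x_n,x_n^*))$ with $n\geqslant1$ and $x_i^*\in T(x_i)$. Its points may repeat and may equal $x_0$. Its *cost* is

$$c(\gamma)=\sum_{i=1}^n\,[x_i^*(x_i-x_{i+1})]^+,\qquad\text{where } x_{n+1}:=x_0.$$

DEFINITION 2.1. The operator $T$ has property $(R(x_0))$ if, for every $x_0^*\in T(x_0)$,

$$x_0^*(x_1-x_0)\leqslant c(\gamma)\quad\text{whenever $\gamma$ is a chain starting at } x_1. \tag{4}$$

Since $\min\{a,0\}=-(-a)^+$, this is Definition 6.1 of [2] with the truncated terms moved to the right-hand side.

THEOREM 2.2 ([2, Theorem 6.4]). *The operator $T$ has property $(R(x_0))$ if and only if there is an l.s.c. quasiconvex function $h\colon X\to\mathbb R\cup\{+\infty\}$ such that*

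$$T(x_0)\subseteq\partial h(x_0)\qquad\text{and}\qquad T(x)\subseteq\partial^<h(x)\ \text{ for all } x\in X. \tag{5}$$

*Proof.* (a) Assume $(R(x_0))$. Call a function $g$ *admissible* if it is l.s.c., quasiconvex and satisfies

$$g(x_1)\leqslant c(\gamma)\quad\text{whenever $\gamma$ is a chain starting at } x_1. \tag{6}$$

The zero function is admissible, and each of the three requirements passes to pointwise suprema. So there is a greatest admissible function $h$, and $h\geqslant0$. Chains with $n=1$ give $h(x)\leqslant[x^*(x-x_0)]^+$ for $x^*\in T(x)$. Thus $h$ is finite on $\operatorname{dom}(T)$ and $h(x_0)=0$.

Let $x_0^*\in T(x_0)$ and $x^*\in T(x)$. By (1) and (3), we must show that $h$ majorizes the functions

$$p(y)=x_0^*(y-x_0)\qquad\text{and}\qquad q(y)=h(x)-[x^*(x-y)]^+.$$

It suffices that they be admissible. Each is a continuous nondecreasing function of a continuous linear form, hence l.s.c. and quasiconvex. For $p$, inequality (6) is the hypothesis (4). For $q$, it reads

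$$h(x)\leqslant[x^*(x-x_1)]^++c(\gamma),$$

which is inequality (6) for $h$ and the chain obtained by placing $(x,x^*)$ in front of $\gamma$.

(b) Conversely, any function $h$ satisfying (5) is finite on $\operatorname{dom}(T)$. For every $x_0^*\in T(x_0)$ and every chain $\gamma$, relations (1) and (3) give

$$x_0^*(x_1-x_0)\leqslant h(x_1)-h(x_0)=\sum_{i=1}^n\bigl(h(x_i)-h(x_{i+1})\bigr)\leqslant c(\gamma). \tag{7}$$

This is $(R(x_0))$. □

*Remark.* As in [2], part (b) needs neither semicontinuity nor quasiconvexity. Neither part uses the norm, so the proof is valid in any real topological vector space.

## 3. Comparison and Consequences

We first make precise what has been simplified. The proof in [2] is itself elementary, and its converse half is the summation (7). The difference lies in the existence half, which in [2] is based, up to an additive constant, on the function

$$h_T(x)=\sup\Bigl\{x_0^*(x_1-x_0)+\sum_{i=1}^n\min\{x_i^*(x_{i+1}-x_i),0\}\Bigr\}. \tag{8}$$

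Here $x_{n+1}:=x$, and the supremum runs over all $n\geqslant0$, all $x_1,\dots,x_n\in\operatorname{dom}(T)$ and all $x_i^*\in T(x_i)$, $0\leqslant i\leqslant n$.

Formula (8) mixes two kinds of terms, and the two inclusions in (5) receive separate arguments. The first is obtained by evaluating $h_T(x_0)$ from the hypothesis and using a convention for $n=0$. The second is obtained by choosing $M<h_T(x)$, selecting a chain whose sum exceeds $M$, prolonging it (with the cases $n=0$ and $n>0$ distinguished) and letting $M$ tend to $h_T(x)$. The finiteness of $h_T$ on $\operatorname{dom}(T)$, which the second inclusion requires, is left implicit.

Part (a) keeps two facts from that argument: suprema preserve lower semicontinuity and quasiconvexity, and a chain can be lengthened by one link. It has one kind of term, no case distinction and no approximation step. Finiteness is the case $n=1$ of the definition of admissibility. Both inclusions have the same proof, namely that an admissible function lies below the greatest one.

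Moreover, the hypothesis is used only to say that $p$ is admissible. The argument therefore also describes operators that fail it.

PROPOSITION 3.1. *Let $T$ be any operator, let $x_0\in\operatorname{dom}(T)$, and let $h$ be the greatest admissible function. Then:*

(i) *$h$ is the greatest l.s.c. quasiconvex function $f$ such that $f(x_0)=0$ and $T\subseteq\partial^<f$;*

(ii) *$\partial h(x_0)$ is the set of all $x_0^*\in X^*$ that satisfy* (4).

*Proof.* Part (a) shows, without using $(R(x_0))$, that $h(x_0)=0$ and $T\subseteq\partial^<h$. Any $f$ as in (i) is admissible, by the telescoping sum in (7), so $f\leqslant h$. This proves (i).

An l.s.c. quasiconvex function is admissible if and only if it lies below $h$. Applying this to $y\mapsto x_0^*(y-x_0)$ gives (ii). □

The two proofs of Theorem 2.2 can produce different functions.

EXAMPLE. Let $X=\mathbb R$, $x_0=0$ and $T(x)=\{1\}$ for all $x$. Every sum in (8) is at most $x$, with equality for $n=0$, so $h_T(x)=x$. On the other hand, the functions $0$ and $x\mapsto x$ are admissible, while chains with $n=1$ give $h(x)\leqslant x^+$. Hence $h(x)=x^+$.

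We finish with the other integration result of [2]. Following Definition 5.1 of that paper, $T$ has property $(L(x_0))$ at $x_0\in\operatorname{dom}(T)$ if, for every $x_0^*\in T(x_0)$ and every chain $\gamma$, there is $k\in\{0,\dots,n\}$ such that

$$\sum_{i=0}^k x_i^*(x_{i+1}-x_i)\leqslant0,\qquad\text{where } x_{n+1}:=x_0. \tag{9}$$

COROLLARY 3.2 ([2, Theorem 5.3]). *If $T$ has property $(L(x_0))$, then some l.s.c. quasiconvex function satisfies* (5).

*Proof.* As noted in [2], $(L(x_0))$ implies $(R(x_0))$. Indeed, (9) gives

$$x_0^*(x_1-x_0)\leqslant\sum_{i=1}^k x_i^*(x_i-x_{i+1})\leqslant c(\gamma).$$

Theorem 2.2 now applies. □

## References

1. Artstein-Avidan, S., Sadovsky, S. and Wyczesany, K.: A Rockafellar-type theorem for non-traditional costs, *Adv. Math.* **395** (2022), 108157; arXiv:2011.13263.
2. Bachir, M., Daniilidis, A. and Penot, J.-P.: Lower subdifferentiability and integration, *Set-Valued Anal.* **10** (2002), 89–108.
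3. Bartz, S., Bauschke, H. H. and Gao, Y.: On the equivalence of $c$-potentiability and $c$-path boundedness in the sense of Artstein-Avidan, Sadovsky, and Wyczesany, Preprint, arXiv:2510.05550, version of August 2026.
4. Bartz, S. and Reich, S.: Abstract convex optimal antiderivatives, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **29** (2012), 435–454; arXiv:1401.6869.
5. De Pascale, L. and Pegon, P.: The quasi-convex Rockafellar theorem, Preprint, arXiv:2610.20542, 2026.
6. Martínez-Legaz, J.-E.: On lower subdifferentiable functions, In: K.-H. Hoffmann *et al.* (eds), *Trends in Mathematical Optimization*, Internat. Ser. Numer. Math. 84, Birkhäuser, Basel, 1988, pp. 197–232.
7. Perron, O.: Eine neue Behandlung der ersten Randwertaufgabe für $\Delta u=0$, *Math. Z.* **18** (1923), 42–54.
8. Plastria, F.: Lower subdifferentiable functions and their minimization by cutting planes, *J. Optim. Theory Appl.* **46** (1985), 37–54.
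9. Rockafellar, R. T.: Characterization of the subdifferentials of convex functions, *Pacific J. Math.* **17** (1966), 497–510.
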